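# Minty Variational Principle with Finitely Many Scalarizations: Sharp Error Orders for Convex Values and Semialgebraic Cones

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crespi, Ginchev and Rocca derived a set-valued Minty variational principle from scalar inequalities indexed by the extreme directions of the polar cone. Its conclusion is weaker than absolute minimality. We determine how far other scalar inequalities can close this gap. The ordering cone is finite-dimensional, closed, convex, pointed and solid. The values are compact and convex, lie in a fixed ball, and have dimension at most $k$ modulo a fixed interior direction of the cone. A family of linear scalarizations closes the gap if and only if its closure contains the $k$-skeleton of a base of the polar cone. If the cone is semialgebraic and this skeleton has dimension $d\ge1$, the least worst-case error of $N$ linear scalarizations has exact order $N^{-2/(d+k)}$. For $N$ arbitrary monotone scalarizations, with radially lower semicontinuous scalarized objectives, the exact order is $N^{-2/d}$, and convex scalarizations attain it.

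**Key words:** *Minty variational principle, set optimization, scalarization, lower bounds, skeletons of convex bodies*

**Mathematics Subject Classification:** *49J53, 49J40, 90C29, 52A27*

## 1 Introduction

Let $K$ be a convex subset of a real linear space, and let $\phi:K\to\mathbb R$ be lower semicontinuous on each segment starting at $x^0\in K$. The scalar *Minty variational principle* (MVP) goes back to [16]. In the form given in [4], it says that $x^0$ solves the *variational inequality* (VI)

$$\phi'_-(x,x^0-x)\le0,\qquad x\in K,\tag{1.1}$$

if and only if $\phi$ is nondecreasing along these segments. Here $\phi'_-(x,u)=\liminf_{t\to0^+}(\phi(x+tu)-\phi(x))/t$. Vector versions of the principle were obtained in [13] and [21].

Crespi, Ginchev and Rocca [5] treat a *set-valued function* (svf) $F$ whose image space is ordered by a cone $C$. Their Theorem 3.9 applies (1.1) to the functions

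$$\phi_\xi(x)=\min_{y\in F(x)}\langle\xi,y\rangle,$$

where $\xi$ runs over the extreme directions of the polar cone. The natural conclusion $F(x)\subset F(x^0)+C$ does not follow [5, Example 3.10], and they introduce the weaker A-minimizers to describe what does. A similar gap separates their w-minimizers and W-minimizers.

The later Minty principles of [7] and [8] admit all polar functionals, as does the vectorization of [14]. General families of scalar functions are studied in [6]. The finite scheme of [12] is of another kind, since it adds points of the values as new variables.

We ask which scalar inequalities are needed, and what error is unavoidable if only $N$ are used. For convex values of dimension at most $k$, both answers depend on the $k$-skeleton $S_k$ of a base of the polar cone. Section 3 shows that $S_k$ is, up to closure, the smallest sufficient set of linear functionals. Section 4 contains the main result. For a semialgebraic cone with $d=\dim S_k\ge1$ and uniformly bounded values, the optimal errors have orders

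$$N^{-2/(d+k)}\ \text{ (linear scalarizations)},\qquad N^{-2/d}\ \text{ (arbitrary monotone scalarizations)}.$$

For linear and for quasiconvex scalarizations, the lower bounds use Lipschitz svf with convex graph. For arbitrary ones they use a step function whose scalarizations are lower semicontinuous. We also show that, for $k\ge1$, polyhedral cones have the best order and Lorentz cones the worst, among all cones considered, semialgebraic or not. Section 5 transfers the estimates to weak minimizers of convex problems.

The closest quantitative results belong to polytopal approximation [3, 10, 19]. For $k=0$ the linear problem is essentially approximation by inscribed polytopes, and for values of unrestricted dimension the exponents are the familiar ones of that theory. To our knowledge, the dependence on $k$ and $d$ and the matching lower bound for arbitrary scalarizations are new. The classical ideas used in the proofs are credited where they occur.

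## 2 Preliminaries

Throughout, $Y$ is a Euclidean space of dimension $m\ge2$, identified with its dual. The cone $C\subset Y$ is closed, convex and pointed, and $e\in\operatorname{int}C$ is fixed. The positive polar cone $C'$ has the compact base

$$\Gamma=\{\xi\in C'\mid\langle\xi,e\rangle=1\},$$

of dimension $m-1$. Every affine function on $\Gamma$ has the form $\langle\cdot,y\rangle$ with $y\in Y$. We fix an integer $0\le k\le m-1$. Constants implied by $O$, $\lesssim$ and $\asymp$ depend only on $Y$, $C$, $e$ and $k$.

For $\xi\in\Gamma$, the subspace

$$T(\xi)=\{u\in Y\mid\xi\pm tu\in\Gamma\text{ for some }t>0\}$$

is parallel to the smallest face of $\Gamma$ containing $\xi$. The *$k$-skeleton* is $S_k=\{\xi\in\Gamma\mid\dim T(\xi)\le k\}$. Thus $E=S_0$ is the set of normalized extreme directions of $C'$.

Let $\mathcal K$ be the family of nonempty compact convex subsets of $Y$. Points are identified with singletons. Let $\mathcal K_k$ consist of those $B\in\mathcal K$ for which

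$$B\subset b+L+\mathbb Re\quad\text{for some }b\in Y\text{ and some subspace }L\text{ with }\dim L\le k.\tag{2.1}$$

It contains all members of $\mathcal K$ of dimension at most $k$, and $\mathcal K_{m-1}=\mathcal K$. The members of $\mathcal K_k$ lying in the closed unit ball form the family $\mathcal B_k$.

For $A,B\in\mathcal K$ put

$$\sigma_A(\xi)=\min_{a\in A}\langle\xi,a\rangle,\qquad\Delta(B,A)=\max_{\xi\in\Gamma}\big(\sigma_B(\xi)-\sigma_A(\xi)\big).$$

The separation theorem gives

$$A+\varepsilon e\subset B+C\iff\Delta(B,A)\le\varepsilon,\qquad A\subset B+\operatorname{int}C\iff\Delta(B,A)<0.\tag{2.2}$$

We write $B\preceq A$ when $A\subset B+C$. As in [5], $x^0$ is a *set a-minimizer* of $F$ if $F(x^0)\preceq F(x)$ for all $x\in K$. The *a-IAR property* means that $F$ is nondecreasing for $\preceq$ along the rays from $x^0$. The class $RLSC(K,x^0)$ consists of the real functions that are lower semicontinuous along these rays.

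**Definition 2.1.** A *scalarization* is a function $\psi:\mathcal K\to\mathbb R$ such that $B\preceq A$ implies $\psi(B)\le\psi(A)$. It is *linear* if $\psi(A)=\sigma_A(\xi)$ for some $\xi\in\Gamma$, and we then identify it with $\xi$. It is *translative* if $\psi(A+te)=\psi(A)+t$. Convexity and quasiconvexity of $\psi$ refer to Minkowski combinations.

To a family $\Psi$ of scalarizations we associate the $\Psi$-VI

$$\forall\,\psi\in\Psi:\quad(\psi\circ F)'_-(x,x^0-x)\le0,\qquad x\in K,\tag{2.3}$$

and the *error*

$$\varepsilon_k(\Psi)=\sup\{\Delta(B,A)\mid A,B\in\mathcal B_k,\ \psi(B)\le\psi(A)\text{ for all }\psi\in\Psi\}.$$

**Proposition 2.2.** *The number $\varepsilon_k(\Psi)$ is the least $\varepsilon$ for which the following principle holds. If $F$ has values in $\mathcal B_k$, if $\psi\circ F\in RLSC(K,x^0)$ for all $\psi\in\Psi$, and if $x^0$ solves (2.3), then*

$$F(x)+\varepsilon e\subset F(x^0)+C\qquad\text{for all }x\in K.$$

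*Proof.* The scalar MVP gives $\psi(F(x^0))\le\psi(F(x))$, so the principle holds with $\varepsilon_k(\Psi)$ by (2.2). Conversely, let $A,B\in\mathcal B_k$ satisfy $\psi(B)\le\psi(A)$ for all $\psi\in\Psi$. Put $F(0)=B$ and $F(t)=A$ for $0<t\le1$. Each $\psi\circ F$ is nondecreasing and lower semicontinuous. The principle with $x^0=0$ therefore forces $\varepsilon\ge\Delta(B,A)$. □

Most of our examples are more regular. For $B\in\mathcal K$ and $y\in Y$ put

$$F_{B,y}(t)=(1-t)B+ty,\qquad t\in[0,1].$$

This svf is Lipschitz and has convex graph.

**Remark 2.3.** For $\Xi\subset\Gamma$, the finite A-VI of [5, (3.9)], with $\Xi$ in place of $E$, asks for the following. Whenever $\xi\in\Xi$ and $z$ minimizes $\langle\xi,\cdot\rangle$ on $F(x)$, some vector

$$v\in\operatorname*{Limsup}_{\tau\to0^+}\frac{F(x+\tau(x^0-x))-z}{\tau}\quad\text{(limit taken in }Y)$$

satisfies $\langle\xi,v\rangle\le0$. This clearly implies the $\Xi$-VI, so our positive results for linear families apply to it.

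Our counterexamples apply to it too. Suppose $\sigma_B(\xi)\le\langle\xi,y\rangle$ on $\Xi$, and let $x^0=0$. A minimizer on $F_{B,y}(t)$ can be written $z=(1-t)b+ty$ with $b\in B$ and $\langle\xi,b\rangle=\sigma_B(\xi)$. Then $v=t(b-y)$ has the required properties.

## 3 Linear systems of VI and a-minimizers

The first lemma rests on Dubins' observation about extreme points of sections [9].

**Lemma 3.1.** *Let $B\in\mathcal K_k$, $A\in\mathcal K$, and let $G\subset\Gamma$ be nonempty, compact and convex. Then $\sigma_B-\sigma_A$ attains its maximum over $G$ on a face of $G$ of dimension at most $k$. In particular, $\Delta(B,A)$ is attained on $S_k$.*

*Proof.* Take $b,L$ as in (2.1), a maximizer $\xi$, and $Q=G\cap(\xi+L^\perp)$. For $\eta\in Q$, the vector $\eta-\xi$ is orthogonal to $L+\mathbb Re$. Hence $\sigma_B(\eta)=\sigma_B(\xi)+\langle\eta-\xi,b\rangle$.

Thus $\sigma_B-\sigma_A$ is convex on $Q$ and has a maximizer that is an extreme point of $Q$. The direction space of the smallest face of $G$ containing this point meets $L^\perp$ only at $0$. Its dimension is therefore at most $k$. □

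For a linear map $P:Y\to\mathbb R^k$ put $S(P)=\{\xi\in\Gamma\mid T(\xi)\cap\ker P=\{0\}\}$. Then $S_k=\bigcup_PS(P)$. Let $R(P,M)$ be the set of $\xi\in\Gamma$ for which some $w$ with $|w|\le M$ satisfies

$$|\eta-\xi|^2\le\langle\eta-\xi,w\rangle+M|P(\eta-\xi)|^2\qquad\text{for all }\eta\in\Gamma.\tag{3.1}$$

Put $R(P)=\bigcup_{M>0}R(P,M)$. The next lemma is a quadratic version of Asplund's theorem on $k$-exposed points [1].

**Lemma 3.2.** $R(P)\subset S(P)\subset\operatorname{cl}R(P)$.

*Proof.* Let $\xi\in R(P)$, $\xi\pm u\in\Gamma$ and $Pu=0$. Adding (3.1) for $\eta=\xi\pm u$ gives $u=0$.

Now let $\xi_0\in S(P)$ and let $U$ be an open neighbourhood of $\xi_0$. The point $\xi_0$ is extreme in $Q=\Gamma\cap(\xi_0+\ker P)$. By Straszewicz's theorem it is a limit of exposed points of $Q$. Hence some function $\langle\cdot,v\rangle$ has a unique minimizer $\xi_1$ on $Q$, with $\xi_1\in U$.

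As $\lambda\to\infty$, the minimizers on $\Gamma$ of

$$g_\lambda(\eta)=\langle\eta,v\rangle+\lambda|P(\eta-\xi_0)|^2$$

can accumulate only at $\xi_1$. Fix $\lambda$ so large that they all lie in $U$. For small $\tau>0$, a minimizer $\xi$ of $g_\lambda-\tau|\cdot|^2$ on $\Gamma$ also lies in $U$. Expanding this quadratic function at $\xi$ and dividing by $\tau$ gives (3.1) for suitable $w$ and $M$. □

Given $\xi,w,M$ satisfying (3.1), put $M'=M\operatorname{diam}(P\Gamma)+1$ and

$$h_\xi(\eta)=\langle\eta-\xi,w\rangle+M'|P(\eta-\xi)|,$$

$$B_\xi=\{\langle\xi,v\rangle e-v\mid v=w+M'P^*z,\ |z|\le1\}.$$

The set $B_\xi$ is an ellipsoid of dimension at most $k$. On $\Gamma$ we have

$$\sigma_{B_\xi}=-h_\xi,\qquad h_\xi(\xi)=0,\qquad h_\xi(\eta)\ge|\eta-\xi|^2+|P(\eta-\xi)|.\tag{3.2}$$

Consequently, for $\delta>0$ and $\eta\in\Gamma$,

$$\Delta(B_\xi,-\delta e)=\delta,\qquad\sigma_{B_\xi}(\eta)\le\langle\eta,-\delta e\rangle\iff h_\xi(\eta)\ge\delta.\tag{3.3}$$

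**Theorem 3.3 (exact MVP).** *Let $\Xi\subset\Gamma$ be nonempty.*

$1^0$. *Suppose $S_k\subset\operatorname{cl}\Xi$. Let $F$ have values in $\mathcal K_k$, with $\phi_\xi\in RLSC(K,x^0)$ for $\xi\in\Xi$. If $x^0$ solves the $\Xi$-VI, then $F$ has the a-IAR property and $x^0$ is a set a-minimizer.*

$2^0$. *Suppose $S_k\not\subset\operatorname{cl}\Xi$. Then there are an ellipsoid $B$ of dimension at most $k$ and a point $y$ such that $x^0=0$ solves the $\Xi$-VI for $F_{B,y}$ and is not a set a-minimizer.*

*Proof.* $1^0$. Let $x^1$ precede $x^2$ on a ray from $x^0$. The scalar MVP gives $\sigma_{F(x^1)}\le\sigma_{F(x^2)}$ on $\Xi$, and hence on $S_k$ by continuity. Lemma 3.1 yields $F(x^1)\preceq F(x^2)$.

$2^0$. By Lemma 3.2, some $R(P,M)$ contains a point $\xi\notin\operatorname{cl}\Xi$. Put $\delta=\operatorname{dist}(\xi,\Xi)^2$, $B=B_\xi$ and $y=-\delta e$. By (3.2) and (3.3), the affine functions $\phi_\eta$, $\eta\in\Xi$, are nondecreasing, while $\Delta(B,y)>0$. □

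Thus, for values in $\mathcal K_k$, the extreme directions used in [5] yield a-minimizers exactly when $S_k\subset\operatorname{cl}E$. Example 4.7 evaluates this condition for the standard cones.

## 4 Finite systems of VI and a-minimizers

We isolate one geometric condition for the upper bounds and one for the lower bounds.

**Definition 4.1.** Let $d\ge\max\{k,1\}$ be an integer.

A *chart* is a Lipschitz map $\gamma:[0,1]^d\to\Gamma$ for which there is a Lipschitz function $f$ such that $f-\langle\gamma(\cdot),y\rangle$ is convex whenever $|y|\le1$. Such a map is delta-convex with control function $f$, in the sense of [20]. Condition $(U_d)$ says that $S_k$ is covered by the images of finitely many charts.

Condition $(L_d)$ asks for a linear map $P:Y\to\mathbb R^k$, a seminorm $\|\cdot\|$ on $Y$ whose square is a quadratic form, constants $M>0$ and $0<\mu\le1$, and a map $\theta:[0,1]^k\times[0,1]^{d-k}\to\Gamma$ with the following two properties.

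(i) Each value $\xi$ of $\theta$ satisfies (3.1) for some $|w|\le M$, with $\|\eta-\xi\|^2$ on the left-hand side.

(ii) For all $s=(a,b)$ and $s'=(a',b')$,

$$\|\theta(s)-\theta(s')\|\ge\mu|s-s'|,\qquad|P(\theta(s)-\theta(s'))|\ge\mu|a-a'|.\tag{4.1}$$

Under (i), relations (3.2) and (3.3) remain true with $\|\eta-\xi\|^2$ in place of $|\eta-\xi|^2$.

We need some standard facts about semialgebraic sets [2].

(a) Sets defined from semialgebraic sets by first-order formulas are semialgebraic, and linear maps do not increase their dimension.

(b) A semialgebraic set of dimension $d$ has a nonempty, relatively open, semialgebraic subset $V$ that is a $d$-dimensional $C^1$ submanifold.

(c) Let $V'\subset V$ be nonempty and open. A semialgebraic subset of $V$ that is dense in $V'$ contains a nonempty open subset of $V'$. By Baire's theorem, so does one member of any countable semialgebraic cover of $V'$.

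We also use the Yomdin–Gromov parametrization theorem, a proof of which is in [18].

(d) A bounded semialgebraic set $S$ of dimension $d\ge1$ is covered by the images of finitely many $C^2$ maps $(0,1)^d\to S$ with bounded first and second derivatives.

**Lemma 4.2.** $1^0$. *If $C$ is semialgebraic, then so is $S_k$, and $d=\dim S_k$ is at least $k$. If $d\ge1$, then $(U_d)$ and $(L_d)$ hold.*

$2^0$. *For any $C$ and $k\ge1$, conditions $(L_k)$ and $(U_D)$ hold, where $D=\max\{k,m-2\}$.*

*Proof.* $1^0$. The sets $S_k$, $R(P)$ and $R(P,M)$ are semialgebraic by (a). Choose $P$ with $\dim P\Gamma=k$. Every nonempty fibre of $P$ in $\Gamma$ has an extreme point, which belongs to $S(P)$. Thus $PS_k=P\Gamma$ and $d\ge k$.

The maps given by (d) for $S_k$ extend continuously to the closed cube. They are charts, with $f$ a large multiple of $|s|^2$. This proves $(U_d)$.

Take $V\subset S_k$ as in (b). For $\xi\in V$, consider the linear maps $P:Y\to\mathbb R^k$ that are injective on $T(\xi)$ and surjective on the tangent space of $V$ at $\xi$. They form an open dense set, because $\dim T(\xi)\le k\le d$. For fixed $P$, the points $\xi\in V$ with these two properties form a semialgebraic set. Let $P$ run through a countable dense set and apply (c). We obtain one $P$ that has both properties on a nonempty open set $V_1\subset V$.

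By Lemma 3.2, $V_1\subset\operatorname{cl}R(P)$ and $R(P)\subset S_k$. Since $V_1$ is open in $S_k$, the set $R(P)\cap V_1$ is dense in $V_1$. By (c) it contains a nonempty open set. Applying (c) once more, we find $M\in\mathbb N$ and a nonempty open set $V_2\subset V_1\cap R(P,M)$.

The restriction of $P$ to $V_2$ is a submersion. Hence there is a $C^1$ embedding $\theta$ of the closed cube into $V_2$ with $P\theta(a,b)=a_0+\rho a$ for some $\rho>0$. It is bi-Lipschitz, so $(L_d)$ holds with the Euclidean norm.

$2^0$. Choose $P$ such that $P\Gamma$ contains a cube $a_0+\rho[0,1]^k$, and choose $\theta(a)\in\Gamma$ with $P\theta(a)=a_0+\rho a$. Then $(L_k)$ holds with $\|\cdot\|=|P\cdot|$, $w=0$ and $M=1$.

Near a relative boundary point, in suitable orthonormal coordinates, $\Gamma$ is the epigraph of a Lipschitz convex function $f$ of $m-2$ variables. After an affine change of parameters, $s\mapsto(s,f(s))$ is a chart with control function $f$. If $k\le m-2$, then $S_k$ lies in the relative boundary, which is covered by finitely many such charts. If $k=m-1$, use $(s,t)\mapsto(s,f(s)+t)$ with small $t\ge0$ near boundary points, and affine charts near relative interior points. □

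The upper bounds adapt the nearest-point construction of Dudley [10] and Bronshtein and Ivanov [3].

**Theorem 4.3.** *Assume $(U_d)$ and let $N\ge1$.*

$1^0$. *Some family $\Xi$ of at most $N$ linear scalarizations has $\varepsilon_k(\Xi)\lesssim N^{-2/(d+k)}$.*

$2^0$. *Some family $\Psi$ of at most $N$ convex, translative, Hausdorff-Lipschitz scalarizations has $\varepsilon_k(\Psi)\lesssim N^{-2/d}$.*

*Proof.* Every error is at most $2\max_\Gamma|\xi|$. So it suffices, for each integer $n\ge1$, to obtain error $O(n^{-2})$ with $O(n^{d+k})$ and $O(n^d)$ scalarizations, respectively. Let $\Lambda$ be a common Lipschitz constant of the charts and their control functions.

$1^0$. Fix a chart $\gamma$ with control function $f$, which is convex. Put

$$\pi(p)=\operatorname*{argmin}_{s\in[0,1]^d}\Big(f(s)+\tfrac12|s-p|^2\Big),\qquad p\in[-\Lambda,\Lambda+1]^d.$$

This proximal map is 1-Lipschitz, and $p-\pi(p)$ is a subgradient of $f$ at $\pi(p)$ relative to the cube. Since $f$ is $\Lambda$-Lipschitz, the $i$-th coordinate of $\pi(p)$ is $0$ if $p_i=-\Lambda$ and $1$ if $p_i=\Lambda+1$.

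Triangulate $[-\Lambda,\Lambda+1]^d$ into $O(n^d)$ simplices of diameter at most $1/n$. The piecewise affine interpolant of $\pi$ has the same property on the faces. By the Poincaré–Miranda theorem it maps onto $[0,1]^d$. Thus every $s\in[0,1]^d$ is a convex combination $\sum_j\lambda_js^j$, where $s^j=\pi(p^j)$ and $p^0,\dots,p^d$ are the vertices of one simplex.

Put $q^j=p^j-s^j$. The definition of a chart and the subgradient inequalities give

$$\Big|\sum_j\lambda_j\gamma(s^j)-\gamma(s)\Big|\le\sum_j\lambda_jf(s^j)-f(s)\le\sum_j\lambda_j\langle q^j-q^0,s^j-s^0\rangle\le n^{-2}.$$

The last step uses $\langle q^j-q^0,s^j-s^0\rangle\le\langle p^j-p^0,s^j-s^0\rangle$.

Doing this for all charts gives $O(n^d)$ polytopes

$$G=\operatorname{co}\{\gamma(s^0),\dots,\gamma(s^d)\}\subset\Gamma$$

of diameter at most $\Lambda/n$. Every point of $S_k$ is within $n^{-2}$ of one of them. For each $G$, put into $\Xi$ all convex combinations of $k+1$ of its generating points with weights in $n^{-1}\mathbb Z$. Then $\Xi$ has $O(n^{d+k})$ elements.

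Let $A,B\in\mathcal B_k$, and suppose that the 2-Lipschitz function $g=\sigma_B-\sigma_A$ is nonpositive on $\Xi$. Lemma 3.1, applied to $\Gamma$, shows that $\max_Gg\ge\Delta(B,A)-2n^{-2}$ for one of the polytopes $G$. Lemma 3.1, applied to $G$, and Carathéodory's theorem show that $\max_Gg$ is attained at a convex combination of $k+1$ generating points.

Round $k$ of its weights down to multiples of $1/n$ and add the remainder to the last weight. The resulting point lies in $\Xi$ and has moved by at most $k\Lambda n^{-2}$. Hence $\Delta(B,A)\le2(1+k\Lambda)n^{-2}$.

$2^0$. For a chart $\gamma$ put $u_A=f-\sigma_A\circ\gamma$ and

$$\psi_{\gamma,p}(A)=-\min_{s\in[0,1]^d}\Big(u_A(s)+\tfrac12|s-p|^2\Big).$$

This is a maximum of linear scalarizations plus constants, so it is a convex, translative and Lipschitz scalarization. Let $\Psi$ consist of these functions, where $\gamma$ runs through the charts and $p$ runs through a $1/n$-net of $[-2\Lambda,2\Lambda+1]^d$ with $O(n^d)$ points.

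Let $A,B\in\mathcal B_k$. By Lemma 3.1, $\Delta(B,A)=u_A(s^0)-u_B(s^0)$ for some chart and some $s^0$. The function $u_A=\max_{y\in A}(f-\langle\gamma(\cdot),y\rangle)$ is convex and $2\Lambda$-Lipschitz. It therefore has a subgradient $q$ at $s^0$ with $|q|\le2\Lambda$. Choose $p$ in the net with $|s^0+q-p|\le1/n$. For every $s$,

$$\begin{aligned}u_A(s)+\tfrac12|s-p|^2&\ge u_A(s^0)+\tfrac12|s^0-p|^2+\langle s^0+q-p,s-s^0\rangle+\tfrac12|s-s^0|^2\\&\ge u_A(s^0)+\tfrac12|s^0-p|^2-\tfrac12n^{-2}.\end{aligned}$$

On the other hand, $\psi_{\gamma,p}(B)\ge-u_B(s^0)-\frac12|s^0-p|^2$. Hence

$$\psi_{\gamma,p}(B)-\psi_{\gamma,p}(A)\ge\Delta(B,A)-\tfrac12n^{-2},$$

which gives $\varepsilon_k(\Psi)\le\frac12n^{-2}$. □

We turn to the lower bounds. The counting in point $2^0$ below is a hiding-set argument, as in [15]. Point $3^0$ realizes, by points and ellipsoids, the standard example of order dimension theory due to Dushnik and Miller [11].

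**Theorem 4.4.** *Assume $(L_d)$. For every family $\Psi$ of at most $N$ scalarizations there are $B\in\mathcal B_k$ and a point $y$ of the unit ball as follows.*

$1^0$. *If all $\psi\in\Psi$ are linear, then $\Delta(B,y)\gtrsim N^{-2/(d+k)}$ and all $\psi\circ F_{B,y}$ are nondecreasing.*

$2^0$. *If all $\psi\in\Psi$ are quasiconvex, then $\Delta(B,y)\gtrsim N^{-2/d}$ and all $\psi\circ F_{B,y}$ are nondecreasing.*

$3^0$. *In general, $\Delta(B,y)\gtrsim N^{-2/d}$ and $\psi(B)\le\psi(y)$ for all $\psi\in\Psi$.*

*In $1^0$ and $3^0$, the set $B$ is an ellipsoid of dimension at most $k$.*

*Proof.* The sets and points constructed below, and their translates by $\delta e$, lie in a ball about $0$ whose radius $\varrho$ is independent of $N$ and $\Psi$. We may apply the construction to the functions $A\mapsto\psi(A/\varrho)$ and divide the result by $\varrho$. So the normalization can be ignored.

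$1^0$. Let $n$ be the least integer with $n^{d+k}\ge N$. Consider the points $s=(a,b)$ of the cube with

$$a\in n^{-2}\mathbb Z^k,\qquad b\in n^{-1}\mathbb Z^{d-k}.$$

There are $(n^2+1)^k(n+1)^{d-k}>N$ of them. Put $\delta=\mu^2/(4n^2)$.

The sets $\{\eta\in\Gamma\mid h_{\theta(s)}(\eta)<\delta\}$ are pairwise disjoint. Indeed, by (3.2), a common point for $s$ and $s'$ gives

$$\|\theta(s)-\theta(s')\|<2\sqrt\delta=\mu/n,\qquad|P(\theta(s)-\theta(s'))|<2\delta\le\mu/n^2.$$

By (4.1), the first inequality forces $b=b'$ and the second forces $a=a'$.

One of these sets therefore contains no member of $\Psi$. For the corresponding $s$, take $B=B_{\theta(s)}$ and $y=-\delta e$, and apply (3.3).

For the other two points, let $n$ be the least integer with $n^d\ge N$, and put $r=\mu/n$. By (4.1), $\theta$ has values $\xi_0,\dots,\xi_N$ with $\|\xi_i-\xi_j\|\ge r$ for $i\ne j$. Let $w_j$ be the associated vectors. For $i\ne j$ and every $\eta$,

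$$\|\eta-\xi_i\|^2+\|\eta-\xi_j\|^2\ge r^2/2.\tag{4.2}$$

$2^0$. For $\zeta\in\Gamma$ put $b_\zeta=M(|P\zeta|^2e-2P^*P\zeta)$, and let $B=\operatorname{co}\{b_\zeta\mid\zeta\in\Gamma\}$. Then $B\in\mathcal K_k$. On $\Gamma$ we have

$$\langle\eta,b_\zeta\rangle=M|P(\eta-\zeta)|^2-M|P\eta|^2,\qquad\sigma_B(\eta)=-M|P\eta|^2.$$

Put $\delta=r^2/4$ and $y_j=b_{\xi_j}+w_j-(\langle\xi_j,w_j\rangle+\delta)e$. Property (i) of $(L_d)$ gives

$$\langle\eta,y_j\rangle-\sigma_B(\eta)\ge\|\eta-\xi_j\|^2-\delta,$$

with equality at $\eta=\xi_j$. Hence $\Delta(B,y_j)=\delta$. By (4.2), $(y_i+y_j)/2\in B+C$ for $i\ne j$.

Say that $\psi$ *rejects* $j$ if $\psi(F_{B,y_j}(t))<\psi(B)$ for some $t\in(0,1]$. Suppose that $\psi$ rejects two indices $i,j$, with parameters $t,t'$. The Minkowski combination of the two corresponding sets with weights $t'/(t+t')$ and $t/(t+t')$ is

$$A=(1-\tau)B+\tau\,\frac{y_i+y_j}2,\qquad\tau=\frac{2tt'}{t+t'}\in(0,1].$$

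Quasiconvexity gives $\psi(A)<\psi(B)$. This is impossible, because $B\preceq A$.

So some index $j$ is rejected by no member of $\Psi$. Every $\psi\circ F_{B,y_j}$ is then quasiconvex on $[0,1]$ with a minimum at $0$, and hence nondecreasing.

$3^0$. Put $\delta=r^2/2$. The functions $\ell_j(\eta)=\|\eta\|^2-\|\eta-\xi_j\|^2$ are affine. Define points $y_j$ and translates $B_j$ of $2B_{\xi_j}$ by

$$\langle\cdot,y_j\rangle=-\ell_j-\delta,\qquad\sigma_{B_j}=-\ell_j-2h_{\xi_j}\qquad\text{on }\Gamma.$$

By (3.2), $\Delta(B_j,y_j)=\delta$. For $i\ne j$, relations (3.2) and (4.2) give

$$\langle\eta,y_i\rangle-\sigma_{B_j}(\eta)\ge\|\eta-\xi_i\|^2+\|\eta-\xi_j\|^2-\delta\ge0.$$

Thus $B_j\preceq y_i$. No scalarization can satisfy $\psi(B_j)>\psi(y_j)$ for two different indices, since that would give

$$\psi(B_i)>\psi(y_i)\ge\psi(B_j)>\psi(y_j)\ge\psi(B_i).$$

There are $N+1$ indices, so one of them satisfies $\psi(B_j)\le\psi(y_j)$ for all $\psi\in\Psi$. □

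Let $\varepsilon_k^{\rm lin}(N)$ and $\varepsilon_k^{\rm all}(N)$ be the infima of $\varepsilon_k(\Psi)$ over families of at most $N$ linear and arbitrary scalarizations, respectively. By Proposition 2.2, they are the optimal errors of an MVP based on $N$ scalar inequalities.

**Theorem 4.5 (MVP with $N$ scalarizations).**

$1^0$. *If $C$ is semialgebraic and $d=\dim S_k\ge1$, then*

$$\varepsilon_k^{\rm lin}(N)\asymp N^{-2/(d+k)},\qquad\varepsilon_k^{\rm all}(N)\asymp N^{-2/d}.$$

$2^0$. *For any $C$ and $k\ge1$, with $D=\max\{k,m-2\}$,*

$$N^{-1/k}\lesssim\varepsilon_k^{\rm lin}(N)\lesssim N^{-2/(D+k)},\qquad N^{-2/k}\lesssim\varepsilon_k^{\rm all}(N)\lesssim N^{-2/D}.$$

*These bounds match when $k\ge m-2$.*

*Proof.* Combine Lemma 4.2 with Theorems 4.3 and 4.4. □

**Remark 4.6.** The excluded case $d=0$ means that $k=0$ and $C$ is polyhedral. The finitely many extreme directions then have error zero.

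For linear and for quasiconvex scalarizations, Theorem 4.4 shows that the orders do not improve if $F$ is required to be Lipschitz with convex graph. For other scalarizations, the passage from point $3^0$ to a solution of (2.3) uses the step function of Proposition 2.2. In that case we make no claim about continuous $F$.

**Example 4.7.** The table lists the standard cones. The matrices have size $\nu\ge2$, and $e$ is the identity matrix.

| Cone $C$ | $d=\dim S_k$ | Extreme directions suffice if and only if |
|---|---|---|
| polyhedral | $k$ | $k=0$ |
| Lorentz, $m\ge3$ | $\max\{k,m-2\}$ | $k\le m-2$ |
| real positive semidefinite | $\nu r-\binom r2-1$, with $r$ the largest integer such that $\binom{r+1}2\le k+1$ | $k\le1$ |
| Hermitian positive semidefinite | $2\nu r-r^2-1$, with $r=\lfloor\sqrt{k+1}\rfloor$ | $k\le2$ |

In the first two rows, $\Gamma$ is a polytope or an ellipsoid. These rows attain the two ends of Theorem 4.5, point $2^0$.

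In the last two rows, a matrix of rank $r$ in $\Gamma$ lies in the relative interior of a face of dimension $\binom{r+1}2-1$ or $r^2-1$, respectively. So $S_k$ consists of the matrices in $\Gamma$ of rank at most the stated $r$. The same facial structure underlies the rank bounds of semidefinite programming [17].

For instance, take segment values and $C=\mathbb R^m_+$, as in [5, Example 3.10]. The optimal error has order $1/N$ with linear scalarizations and $1/N^2$ with nonlinear ones, for every fixed $m\ge2$.

## 5 Finite systems of VI and w-minimizers

The point $x^0$ is a *set w-minimizer* if $F(x^0)\not\subset F(x)+\operatorname{int}C$ for all $x\in K$. The svf $F$ is *$C$-convex* if

$$F((1-t)x+tx')\preceq(1-t)F(x)+tF(x')\qquad\text{for }x,x'\in K,\ t\in[0,1].$$

The scalarized counterpart of the W-VI of [5] is

$$\exists\,\psi\in\Psi:\quad(\psi\circ F)'_-(x,x^0-x)\le0,\qquad x\in K.\tag{5.1}$$

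Here a finite family loses accuracy in the necessary condition. Point $1^0$ below is the argument of Giannessi [13], included for completeness. Points $2^0$ and $3^0$ measure the loss.

**Theorem 5.1.** *Let $\Psi$ be a nonempty family of at most $N$ convex translative scalarizations. In $1^0$ and $2^0$, let $F$ be $C$-convex with values in $\mathcal B_k$, and let $\psi\circ F\in RLSC(K,x^0)$ for all $\psi\in\Psi$.*

$1^0$. *If $x^0$ solves (5.1), then it is a set w-minimizer.*

$2^0$. *The condition in (5.1) holds at every $x$ with $\Delta(F(x),F(x^0))>\varepsilon_k(\Psi)$.*

$3^0$. *Assume $(L_d)$. There are an svf $F=F_{B,y}$ with values in $\mathcal B_k$, a set w-minimizer $x^0$, and a point $x$ at which the condition in (5.1) fails, although*

$$\Delta(F(x),F(x^0))\gtrsim N^{-2/d}.$$

*If $\Psi$ is linear, the right-hand side can be replaced by $N^{-2/(d+k)}$.*

*Proof.* In $1^0$ and $2^0$, the functions $\psi\circ F$ are convex.

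$1^0$. Suppose that $F(x^0)\subset F(x)+\operatorname{int}C$. By (2.2) and translativity, $\psi(F(x))<\psi(F(x^0))$ for all $\psi\in\Psi$. By lower semicontinuity and the finiteness of $\Psi$, some $\bar x$ in the open segment between $x^0$ and $x$ satisfies $\psi(F(x))<\psi(F(\bar x))$ for all $\psi\in\Psi$. Convexity gives $(\psi\circ F)'_-(\bar x,x^0-\bar x)>0$ for all $\psi\in\Psi$, contrary to (5.1).

$2^0$. By the definition of the error, $\psi(F(x))>\psi(F(x^0))$ for some $\psi\in\Psi$. Convexity makes the corresponding derivative negative.

$3^0$. Take $B$ and $y_0$ from point $2^0$ of Theorem 4.4, or from point $1^0$ in the linear case. Put $\delta=\Delta(B,y_0)$ and $y=y_0+\delta e/2$. The normalization in that proof keeps $y$ in the unit ball. Let $F=F_{B,y}$, $x^0=1$ and $x=0$. Then

$$\Delta(F(t),F(1))=(1-t)\delta/2\ge0,$$

so $x^0$ is a set w-minimizer and $\Delta(F(x),F(x^0))=\delta/2$. On the other hand,

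$$\psi(F(t))=\psi(F_{B,y_0}(t))+t\delta/2\ge\psi(F(0))+t\delta/2.$$

Hence every derivative in (5.1) at $x=0$ is at least $\delta/2$. □

The families of Theorem 4.3 are convex and translative. For semialgebraic cones with $\dim S_k\ge1$, the best threshold in point $2^0$ therefore has the same orders as in Theorem 4.5.

## 6 List of Abbreviations

| | |
|---|---|
| MVP | Minty variational principle |
| VI | variational inequality |
| IAR | increasing along rays |
| svf | set-valued function |
| $RLSC(K,x^0)$ | lower semicontinuous on the rays from $x^0$ |
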